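# Complexity of approximating the influence of players in simple games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aziz proved that Banzhaf values are #P-complete for simple games represented by minimal winning coalitions, and conjectured that the normalized Banzhaf indices are NP-hard. We confirm the conjecture, already for coalitions of size two, and then study the cost of a given accuracy. For every simple game on $n$ players, a randomized algorithm finds all Banzhaf indices within additive error $\varepsilon$ from $O(n\varepsilon^{-2}2^{1/(2\varepsilon)})$ evaluations of the game. With only oracle access, $\Omega(2^{1/(2\varepsilon)})$ evaluations are necessary. Our main lower bounds apply when all minimal winning coalitions are listed, in an input of size $M$. Under the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, polynomial time achieves error $1/(C\log M)$ for every constant $C$ but not error $o(1/\log M)$. Lowering the constant $1/2$ in the exponent would beat exhaustive search by an exponential factor both for CNF satisfiability with unrestricted clause width and for cliques in hypergraphs. Under the same assumptions, we obtain corresponding lower bounds for testing whether a Banzhaf value is large.

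## 1 Introduction

### 1.1 Overview

A yes/no voting rule can be specified by listing its minimal winning coalitions. Aziz [4] showed that such a list reveals at once whether a player has voting power zero or one, whereas computing the player's Banzhaf value is #P-complete. He left open the Shapley-Shubik index and the Banzhaf index, which is the player's share of the sum of all Banzhaf values.

Aziz, Lachish, Paterson and Savani [5] proved that the Shapley-Shubik index is hard. Later work considered the same representation under the name of monotone DNF formulas. Arenas et al. [3] ruled out, under standard assumptions, a fully polynomial scheme with relative error for the related SHAP score. Abramovich et al. [2] showed that ranking by Banzhaf values is intractable if independent sets of bipartite graphs are hard to count approximately. This also gives conditional hardness of exact Banzhaf indices. On the positive side, Bachrach et al. [6] estimate by sampling the probability that a player is critical. That does not directly estimate the Banzhaf index, since all these probabilities can be exponentially small together.

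We give matching upper and lower bounds for the range between the easy extremes and exact computation. Let $n$ be the number of players and $W^m$ the set of minimal winning coalitions, and let $M=n|W^m|$ be the input size. Algorithms may be randomized, with error probability at most $1/3$.

**Theorem 1.1.** *Consider the Banzhaf indices of a simple game $(N,W^m)$.*

1. *Computing them is #P-hard, and approximating them within additive error $M^{-\alpha}$ is NP-hard for every fixed $\alpha>0$. Both hold when all minimal winning coalitions have size two.*
2. *They can be approximated within additive error $\varepsilon$ in time $2^{1/(2\varepsilon)}\,\mathrm{poly}(M,1/\varepsilon)$. In particular, error $1/(C\log M)$ is achievable in polynomial time for every constant $C$.*
3. *Unless* CLIQUE *has a randomized fixed-parameter algorithm, error $\varepsilon$ is not achievable in time $2^{o(1/\varepsilon)}M^{O(1)}$, and error $o(1/\log M)$ is not achievable in polynomial time.*
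4. *Suppose that error $\varepsilon$ is achievable in time $2^{(1-\alpha)/(2\varepsilon)}M^{O(1)}$ for some $\alpha\in(0,1)$. Then both of the following hold.*
   - *Satisfiability of CNF formulas with $s$ variables and at most $2^{s^{1/7}}$ clauses of any width is decidable in time $O(2^{(1-\alpha/2)s})$.*
   - *For every $h\ge3$ and all sufficiently large $\kappa$, a clique of size $\kappa$ in an $h$-uniform hypergraph on $m$ vertices can be detected in time $O(m^{(1-\alpha/2)\kappa})$.*

Part 1 is elementary, and the main contribution is parts 2–4. If the game is available only as an oracle, the exponent $1/(2\varepsilon)$ is optimal unconditionally (Proposition 4.3). Parts 3 and 4 have counterparts for the Banzhaf values themselves (Propositions 6.1 and 6.5).

### 1.2 Outline

Section 2 gives the definitions and complexity assumptions. Section 3 treats games whose minimal winning coalitions are pairs. Section 4 presents the algorithm and the oracle lower bound. Section 5 turns encoded constraint systems into simple games, and Section 6 uses this construction to prove parts 3 and 4. Section 7 summarizes the results and lists open problems.

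## 2 Background

### 2.1 Definitions

Logarithms are to base two.

**Definitions 2.1.** A *simple game* $(N,v)$ is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is *winning* if $v(S)=1$ and *losing* otherwise. We write $W$ for the set of winning coalitions and $W^m$ for its inclusion-minimal members, the MWCs. A *weighted voting game* (WVG) has nonnegative integer weights and a quota, and a coalition wins when its weight reaches the quota. In a *multiple weighted voting game* (MWVG), a coalition must win in each of several WVGs.

**Definitions 2.2.** Player $i$ is *critical* in $S$ if $v(S)=1$ and $v(S\setminus\{i\})=0$. The *Banzhaf value* $\eta_i$ counts these coalitions. We put
$$\pi_i=\frac{\eta_i}{2^n},\qquad \eta=\sum_j\eta_j,\qquad \beta_i=\frac{\eta_i}{\eta},$$
and call $\beta_i$ the *Banzhaf index*. A player with $\eta_i=0$ is a *dummy*. Adding dummies changes no $\pi_i$ or $\beta_i$.

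**Definition 2.3.** The problem VALUE-TEST takes a game, a player $a$ and a number $\tau\in(0,1/2]$. It asks to distinguish $\pi_a\ge\tau$ from $\pi_a\le\tau^2$.

Sampling $O(1/\tau)$ uniform coalitions solves VALUE-TEST.

The *dual* game is $v^d(S)=1-v(N\setminus S)$. It has the same Banzhaf values as $v$, and $S$ wins in $v^d$ exactly when it meets every MWC of $v$. Hence $v^d$ is an MWVG of size $O(M)$, with weights in $\{0,1\}$ and quotas one. All our lower bounds for $(N,W^m)$ therefore hold for MWVGs too.

### 2.2 Complexity assumptions

Recent preprints [20, 22] report refutations of the Exponential Time Hypothesis. We use neither that hypothesis nor any hardness assumption about satisfiability of bounded width.

Part 3 assumes that no bounded-error algorithm decides whether an $m$-vertex graph has a clique of size $\kappa$ in time $f(\kappa)m^{O(1)}$, with $f$ computable. This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. Molter [21] studies other running-time bounds based on $\mathrm{FPT}\ne\mathrm W[1]$. As is usual in this setting, a factor $o(1)$ means $1/\omega$ for a computable, nondecreasing, unbounded function $\omega$ of the relevant argument.

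Part 4 is an unconditional implication. It shows that the constant $1/2$ is optimal provided that at least one of its two conclusions is false. The second conclusion would contradict the hyperclique hypothesis of [18].

## 3 Complexity of games with winning pairs

A graph with at least one edge defines a game whose MWCs are its edges. The losing coalitions are the independent sets. Write $I(G)$ for their number. Computing $I(G)$ is #P-complete [23].

**Proposition 3.1.** *Computing the Banzhaf indices is #P-hard when all MWCs have size two.*

*Proof.* Given $G$, add a vertex $b$ adjacent to all its vertices, and a vertex $a$ adjacent only to $b$. Player $a$ is critical only in $\{a,b\}$. Player $b$ is critical in $S\ni b$ exactly when $S\setminus\{b\}$ is nonempty and independent. Thus $\beta_b/\beta_a=2I(G)-1$. □

The next proof uses the standard blow-up method of approximate counting [15].

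**Proposition 3.2.** *Fix $\alpha\in(0,1)$. When all MWCs have size two, it is NP-hard to distinguish $\beta_a\ge1/(3n)$ from $\beta_a\le2^{-n^{1-\alpha}}$. It is also NP-hard to approximate $\beta_a$ within additive error $M^{-\alpha}$.*

*Proof.* We decide whether a graph $G$ on $m$ vertices has an independent set of size $\kappa$, where $1\le\kappa\le m$. Take an integer $c\ge2$ with $c+1>1/\alpha$, and put $r=m^c$. Replace each vertex by $r$ mutually nonadjacent copies, and each edge by a complete bipartite graph, to obtain $G'$. Let $I=I(G')$. In a yes-instance $I\ge2^{r\kappa}$, and in a no-instance $I\le2^{m+r(\kappa-1)}$.

Add $r\kappa$ mutually nonadjacent vertices, each adjacent to all of $G'$, and let $a$ be one of them. Then $\eta_a=I-1$, and each vertex of $G'$ has Banzhaf value at least $2^{r\kappa}-1$. No value exceeds the number $I+2^{r\kappa}-1$ of losing coalitions.

In a yes-instance, $\beta_a\ge (I-1)/(n(2I-1))\ge1/(3n)$. In a no-instance, $\beta_a\le2^{m+1-r}$. Since $n\le2m^{c+1}$, this is at most $2^{-n^{1-\alpha}}$ for large $m$. For the additive statement, add polynomially many dummies so that $M^{-\alpha}\le1/(12n)$, where $n$ counts the original players. □

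This proves part 1 of Theorem 1.1.

## 4 Approximation of Banzhaf indices

### 4.1 An algorithm for all simple games

The edge-isoperimetric inequality [13] states that a nonempty family $\mathcal S\subseteq2^N$ has at least $|\mathcal S|\log(2^n/|\mathcal S|)$ edges of the cube leaving it. Its connection with Banzhaf values goes back to Dubey and Shapley [8]. We use it to show that sampling is slow only when every index is small.

**Lemma 4.1.** *Let $\mu=2^{-n}\min(|W|,2^n-|W|)$. Then $\sum_j\pi_j\ge\mu$, and $\beta_i\le1/\log(1/\mu)$ for every $i$.*

*Proof.* Let $\mathcal S$ be the smaller of $W$ and its complement. The edges leaving $\mathcal S$ correspond to the pairs $(i,S)$ with $i$ critical in $S$. Hence $\eta\ge|\mathcal S|\log(1/\mu)\ge|\mathcal S|$. The edges in one direction form a matching, so $\eta_i\le|\mathcal S|$. □

**Algorithm 1** Approximate-Banzhaf-indices

**Input:** a simple game $(N,v)$ and $\varepsilon\in(0,1/2]$.
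**Output:** an estimate of every $\beta_i$.

1. Put $K=\lceil6/\varepsilon^2\rceil$ and $L=6Kn\,2^{\lceil1/(2\varepsilon)\rceil}$.
2. Repeat $L$ times: choose $i\in N$ and $S\subseteq N$ independently and uniformly, and record $i$ if it is critical in $S$.
3. If fewer than $K$ records were made, return $\varepsilon$ for every player.
4. Otherwise return each player's relative frequency among the first $K$ records.

**Proposition 4.2.** *Algorithm 1 makes $O(n\varepsilon^{-2}2^{1/(2\varepsilon)})$ evaluations of $v$. With probability at least $2/3$, all its estimates have error at most $\varepsilon$.*

*Proof.* Imagine that step 2 continues forever. The records are then independent, with distribution $\beta$. The frequency vector of the first $K$ records has expected squared Euclidean distance at most $1/K$ from $\beta$. By Markov's inequality, some frequency has error above $\varepsilon$ with probability at most $1/6$.

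If all $\beta_i\le2\varepsilon$, the answer in step 3 is correct. Otherwise Lemma 4.1 gives $\sum_j\pi_j\ge\mu>2^{-1/(2\varepsilon)}$. A trial makes a record with probability $\sum_j\pi_j/n$, so the expected number of trials needed for $K$ records is at most $L/6$. Step 3 then returns with probability at most $1/6$. □

An evaluation takes polynomial time for $(N,W^m)$ and for MWVGs. This proves part 2 of Theorem 1.1.

### 4.2 Games given by an oracle

**Proposition 4.3.** *For all sufficiently small $\varepsilon$, approximating one Banzhaf index within $\varepsilon$ from evaluations of $v$ requires at least $2^{1/(2\varepsilon)}/200$ evaluations in the worst case. This holds for games with $O(\varepsilon^{-3})$ players.*

*Proof.* Put $k=\lfloor1/(2\varepsilon)\rfloor-2$ and $N=U\cup\{a\}$, where $|U|=k^3$. Call $S$ *large* if $|S\cap U|\ge(1/2+1/k)|U|$. By Hoeffding's inequality, a uniform coalition is large with probability at most $e^{-2k}$.

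In the game $v_0$, exactly the large coalitions win, so $\beta_a=0$. For a $k$-subset $Y$ of $U$, let $v_Y$ be the game in which the supersets of $Y\cup\{a\}$ also win. In $v_Y$ we have $\pi_a\ge2^{-k-1}-e^{-2k}$. A winning coalition that is not large has exactly the members of $Y\cup\{a\}$ as critical players. Therefore
$$\sum_j\pi_j\le(k+1)\pi_a+(k^3+1)e^{-2k}.$$
For large $k$, this gives $\beta_a>1/(k+2)\ge2\varepsilon$. So the algorithm must distinguish $v_0$ from $v_Y$.

Choose $Y$ uniformly. The two games agree on every large coalition. Any other fixed coalition contains $Y$ with probability at most $(1/2+1/k)^k\le e^22^{-k}$. Fix the algorithm's coins and consider its $Q$ queries to $v_0$. Its run on $v_Y$ differs with probability at most $Qe^22^{-k}$. Averaged over the coins, this probability must be at least $1/3$. Hence $Q\ge2^k/(3e^2)\ge2^{1/(2\varepsilon)}/200$. □

### 4.3 Weighted voting games

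For comparison, weights make additive approximation easy. Gopalan et al. [10] count the subsets of weight at most a given capacity, with relative error $\rho$, in deterministic time polynomial in the input length and $1/\rho$.

**Proposition 4.4.** *The Banzhaf indices of a WVG can be approximated within additive error $\varepsilon\le1/2$ in deterministic time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Take $\rho=\varepsilon/(12n)$. The losing coalitions are the solutions of a knapsack inequality, and so are the complements of the winning coalitions. Estimate both counts, and let $\mathcal S$ be the side with the smaller estimate. Lemma 4.1 gives $|\mathcal S|\le3\eta$.

Up to sign, $\eta_i$ is the number of members of $\mathcal S$ containing $i$ minus the number not containing $i$. Both are knapsack counts, so we obtain $\eta_i$ within $3\rho\eta$. Normalizing the estimates gives error at most $6n\rho/(1-3n\rho)\le\varepsilon$. □

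## 5 From constraint systems to simple games

Proposition 4.3 hides a small winning coalition inside an oracle. We now hide one inside an explicit list of MWCs.

The winning coalitions of the dual game are hitting sets, and approximating the smallest hitting set is W[1]-hard [16]. We need finer control. In a yes-instance, a uniform set must be a hitting set with probability at least $2^{-k}$, and a typical hitting set must have at most about $k$ critical elements. For part 4, $k$ may exceed the length of the original witness only by a factor close to one. We obtain this control by encoding the witness with an error-correcting code.

### 5.1 Local and global solutions

**Definitions 5.1.** Let $\mathbb F$ be a finite field of characteristic two, and identify $\Sigma=\mathbb F^g$ with $\{0,1\}^t$. The *interleaving* of a linear code over $\mathbb F$ consists of the words over $\Sigma$ whose $g$ coordinate layers all belong to the code.

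A *coded system* consists of a set $P$ of $B$ *cells*, the interleaving $T\subseteq\Sigma^P$ of a linear code, a family of *pieces* covering $P$, an integer $w\ge2$, and a set of constraints. Each constraint depends on the symbols in a set of cells, called its *scope*. We require:

- (S1) Every scope lies in a union of at most $w$ pieces.
- (S2) A word belongs to $T$ if, on every union of at most $w$ pieces, it agrees with some word of $T$.

A *solution* is a word of $T$ that satisfies all constraints. A *local solution on* $Q\subseteq P$ is a word of $T$ that satisfies the constraints whose scopes lie in $Q$. The code is given by a generator matrix, and each constraint by a truth table on the bits it reads.

**Definitions 5.2.** Let $\Lambda=(\Lambda_p)_{p\in P}$ be a family of *lists* $\Lambda_p\subseteq\Sigma$. A word $y$ *fits on* $Q$ if $y_p\in\Lambda_p$ for all $p\in Q$. The family is *$(r,b)$-decodable* if there are a set $A\subseteq P$ and, for each piece $\lambda$, a set $Q_\lambda\supseteq A\cup\lambda$ of at most $b$ cells, such that:

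- (D1) The words of $T$ that fit on $A$ have at most $r$ different restrictions to $A$.
- (D2) Two words of $T$ that fit on $Q_\lambda$ and agree on $A$ also agree on $\lambda$.

The restriction to $A$ plays the role of the advice in local list decoding [25]. The next lemma is in the spirit of the passage from lists of local assignments to a global assignment in [7, 12].

**Lemma 5.3.** *Let $\Lambda$ be $(r,b)$-decodable. Suppose that every set $Q$ of at most $rwb$ cells has a local solution that fits on $Q$. Then some solution fits on $P$.*

*Proof.* Consider the restrictions in (D1). There is at least one, by the hypothesis applied to $A$. Say that a restriction $\varphi$ *extends to* $Q\supseteq A$ if some local solution on $Q$ fits on $Q$ and restricts to $\varphi$.

Some $\varphi$ extends to every union of at most $w$ of the sets $Q_\lambda$. Otherwise, choose for each $\varphi$ such a union to which it does not extend. Together these unions have at most $rwb$ cells. A fitting local solution on all these cells would restrict to some $\varphi$ and extend it to the union chosen for it, a contradiction.

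Fix this $\varphi$. By (D2), all its extensions to supersets of $Q_\lambda$ have the same symbols on $\lambda$. Extending to $Q_\lambda\cup Q_{\lambda'}$ shows that these symbols agree where two pieces overlap. They therefore define a word $y$ that fits on $P$. On any union of at most $w$ pieces, $y$ agrees with a local solution on that union. By (S2) and (S1), $y$ is a solution. □

### 5.2 Symbols as coalitions

**Lemma 5.4.** *Let $\delta\in(0,1]$ and $K\ge1$. Put $\ell=\lceil(K+1)/\delta\rceil$, $H=4^{(\ell+1)^2}$ and $t'=\lceil(1+\delta)t\rceil$. In time $2^{O(Ht)}$ one can construct sets $R_\sigma$, for $\sigma\in\{0,1\}^t$, each of size $t'$, in a universe of size $Ht'$, with the following property. A uniform subset of the universe contains more than $\ell$ of them with probability at most $2^{-Kt}$.*

*Proof.* Greedily choose words in $[H]^{t'}$ that pairwise agree in fewer than $t'/(\ell+1)^2$ positions. Each choice excludes at most
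$$2^{t'}H^{t'-t'/(\ell+1)^2}=2^{-t'}H^{t'}$$
words, so we can choose $2^t$ words. Regard each as a subset of $[t']\times[H]$. Any $\ell+1$ of these sets have a union of size at least
$$(\ell+1)t'-\binom{\ell+1}{2}\frac{t'}{(\ell+1)^2}\ge\ell t'.$$
The required probability is thus at most $2^{(\ell+1)t-\ell t'}\le2^{(1-\delta\ell)t}\le2^{-Kt}$. □

### 5.3 The game

**Proposition 5.5.** *For all $\delta,\theta\in(0,1]$ there are constants $\ell,H,k_0$ with the following property. Take a coded system in which every family with at most $\theta B$ lists of size greater than $\ell$ is $(r,b)$-decodable. Suppose that $k=B\lceil(1+\delta)t\rceil$ is at least $k_0$. Then one can construct a game $(N,W^m)$ with $(H+2)k+1$ players, including a player $a$, such that*
$$\begin{aligned}
&\beta_a\ge\frac1{k+2}\ \text{ and }\ \pi_a\ge2^{-k-2}&&\text{if the system has a solution},\\
&\beta_a\le2^{-2k}\ \text{ and }\ \pi_a\le2^{-4k}&&\text{if it has none}.
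\end{aligned}\tag{1}$$
*Let $J$ be the number of sets of at most $rwb$ cells. Then $M=O(k^2J\,2^{2Htrwb})$. The construction time is polynomial, of absolute degree, in $J$, $2^{Htrwb}$ and the length of the system.*

*Proof.* Apply Lemma 5.4 with $K=9/\theta$. Give each cell $p$ its own copy $U_p$ of the universe, with sets $R^p_\sigma$. Let $U=\bigcup_pU_p$, so that $|U|=Hk$. A set $S\subseteq U$ defines the lists
$$\Lambda_p(S)=\{\sigma:R^p_\sigma\subseteq S\}.$$
For a word $y$, put $R(y)=\bigcup_pR^p_{y_p}$. This set has $k$ elements.

*Two families.* Let $\mathcal G$ consist of the sets $S\subseteq U$ that contain $R(y)$ for some solution $y$. Let $\mathcal H_Q$ consist of the sets $S$ for which some local solution on $Q$ fits $\Lambda(S)$ on $Q$. Let $\mathcal H$ be the intersection of the $\mathcal H_Q$ over all $Q$ with $|Q|\le rwb$. All these families are closed under supersets, and $\mathcal G\subseteq\mathcal H$.

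By Lemma 5.3, every set in $\mathcal H\setminus\mathcal G$ has more than $\theta B$ lists of size greater than $\ell$. For uniform $S$, the lists are independent. Since $k\le2Bt$, we obtain
$$\Pr[\mathcal H\setminus\mathcal G]\le2^B2^{-K\theta Bt}\le2^{-8Bt}\le2^{-4k}.\tag{2}$$

*The minimal winning coalitions.* Membership in $\mathcal H_Q$ depends only on $U_Q=\bigcup_{p\in Q}U_p$. Let $\mathcal D$ consist of the sets $U_Q\setminus S$, where $|Q|\le rwb$, $S\subseteq U_Q$ and $S\notin\mathcal H_Q$. By monotonicity, a set belongs to $\mathcal H$ exactly when it meets every member of $\mathcal D$.

We compute $\mathcal D$ by enumerating $Q$, the subsets of $U_Q$, and the words in $\Sigma^Q$. Linear algebra decides whether such a word is the restriction of a word of $T$.

Put $N=U\cup\{a\}\cup Z$, where $Z$ is a set of $2k$ new players. Let $W^m$ consist of the inclusion-minimal sets among
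$$D\cup\{z\},\qquad D\in\mathcal D\cup\{\{a\}\},\quad z\in Z.$$
This defines a simple game within the stated size and time bounds. A coalition $S$ wins in its dual exactly when
$$Z\subseteq S\qquad\text{or}\qquad\bigl(a\in S\text{ and }S\cap U\in\mathcal H\bigr).$$

*The Banzhaf values.* We calculate in the dual game. Directly from its description,
$$\pi_a=\tfrac12(1-2^{-2k})\Pr[\mathcal H],\qquad
\sum_{z\in Z}\pi_z=2k\,2^{-2k}\bigl(1-\tfrac12\Pr[\mathcal H]\bigr).$$
If there is no solution, then $\mathcal G$ is empty. By (2), $\pi_a\le2^{-4k}$, and so $\beta_a\le\pi_a/(k2^{-2k})\le2^{-2k}$.

If there is a solution, then $\Pr[\mathcal H]\ge2^{-k}$, so $\pi_a\ge2^{-k-2}$. A player of $U$ can be critical in $S$ only when $a$ is critical in $S$. If moreover $S\cap U$ contains $R(y)$ for a solution $y$, then all critical players of $U$ lie in $R(y)$. Together with (2), this gives
$$\sum_{u\in U}\pi_u\le k\pi_a+Hk\,2^{-4k}.$$
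Consequently
$$\frac1{\beta_a}\le1+k+\bigl(Hk\,2^{-4k}+2k\,2^{-2k}\bigr)2^{k+2}\le k+2$$
once $k$ exceeds a constant $k_0$. □

## 6 Complexity of approximation

### 6.1 The order of the exponent

We first encode a clique by all linear combinations of its vertices, a device used by Lin [17]. Decoding along lines through an advice point is due to Sudan, Trevisan and Vadhan [25]. The link between $2^{o(k)}$ algorithms and witnesses of length $f(\kappa)\log m$ goes back to [1].

**Proposition 6.1.** *Suppose that one of the following is possible for games $(N,W^m)$:*

1. *approximating a Banzhaf index within $\varepsilon$ in time $2^{o(1/\varepsilon)}M^{O(1)}$;*
2. *approximating a Banzhaf index within $o(1/\log M)$ in polynomial time;*
3. *solving* VALUE-TEST *in time $(1/\tau)^{o(1)}M^{O(1)}$.*

*Then* CLIQUE *has a randomized fixed-parameter algorithm.*

*Proof.* Apply Proposition 5.5 with $\delta=1$ and $\theta=1/10$. Fix a field $\mathbb F$ whose size $q$ is a power of two with $q\ge10\ell^4$. Given a graph on $m$ vertices and $\kappa\ge2$, take the least $g$ with $q^g\ge m$. Name the vertices by distinct symbols of $\Sigma=\mathbb F^g$.

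Let $P=\mathbb F^\kappa$, and let $T$ consist of the linear maps $P\to\Sigma$. The pieces are the single cells, and $w=3$. Condition (S2) holds because linearity can be checked on triples. For each pair of unit vectors $e_i,e_j$, impose the constraint that $y_{e_i}$ and $y_{e_j}$ name adjacent vertices. Solutions correspond to ordered cliques of size $\kappa$.

*Decodability.* Call a cell *short* if its list has size at most $\ell$. Suppose that at most $B/10$ cells are not short. On an affine line containing two short cells, the words of $T$ restrict to affine functions. At most $\ell^2$ of these functions fit on the line, and two distinct ones agree in at most one cell. Call a cell *ambiguous* for the line if two distinct fitting functions agree there. The line has at most $\ell^4$ ambiguous cells.

Call an ordered pair $(u_0,u)$ of distinct cells *good* if both are short and $u_0$ is not ambiguous for the line through them. A uniform pair fails to be good with probability at most $2/10+\ell^4/q\le3/10$. So some short cell $u_0$ forms a good pair with at least $7(B-1)/10$ cells. These cells and $u_0$ form a set $D$ with $|D|>B/2$.

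Put $A=\{u_0\}$. Every cell $u$ can be written as $u'+u''$ with $u',u''\in D$. Let $Q_u$ consist of $u$, $u_0$, and the lines from $u_0$ to those of $u',u''$ that differ from $u_0$. Two words that fit on $Q_u$ and agree at $u_0$ agree at $u'$ and $u''$, and hence at $u$. The lists are therefore $(\ell,2q+1)$-decodable.

*Running time.* Here $rwb$ is an absolute constant, $J$ depends only on $\kappa$, and $\log m\le t\le\log m+\log q$. Proposition 5.5 thus produces, in fixed-parameter time, a game satisfying (1) with
$$\log m\le k\le f(\kappa)\log m,\qquad f(\kappa)=2q^\kappa(1+\log q).$$
Add dummies so that $M\ge m$. For large $m$, either error $\varepsilon=1/(4k)$ or VALUE-TEST with $\tau=2^{-k-2}$ distinguishes the two cases of (1).

Let $1/\omega$ be the $o(1)$ factor in the assumed algorithm. Suppose that $\omega(\lfloor\log m\rfloor)\ge4f(\kappa)$. In cases 1 and 3, the first factor of the running time is then at most $m$. In case 2, the error is at most $1/(4k)$. In all remaining instances, $m$ is bounded by a computable function of $\kappa$, and we use exhaustive search. □

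This proves part 3 of Theorem 1.1.

### 6.2 The constant in the exponent

To preserve the constant, we need a code of rate close to one. We take a subcode of the lifted Reed-Solomon code of Guo, Kopparty and Sudan [11], using the random-code argument of Zyablov and Pinsker [26], and then form its tensor square. Decoding tensor codes from a few rows and columns of advice is due to Gopalan, Guruswami and Raghavendra [9]. Hemenway, Ron-Zewi and Wootters [14] used that idea to construct high-rate locally list-recoverable codes. We prove the particular properties needed here.

**Lemma 6.2.** *For every $\delta\in(0,1/20]$ there is $\gamma\in(0,1)$ such that, for every $\ell$, there is $r_0$ with the following property. For each sufficiently large power of two $q$, put $X=\mathbb F_q^2$. In time $q^{O(q^4)}$ one can construct a linear code $C\subseteq\mathbb F_q^X$ of dimension at least $(1-3\delta)q^2$ such that, for every $E\subseteq X$ with $|E|\le\gamma q^2$:*

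1. *Each coordinate of $C$ is a fixed linear combination of at most $q$ coordinates outside $E$. In particular, distinct codewords differ in more than $\gamma q^2$ positions.*
2. *In any interleaving of $C$, at most $r_0$ words fit a family of lists whose sizes outside $E$ are at most $\ell$.*

*Proof.* Choose $d$ with $(15/16)^d\le\delta$, and put $\gamma=\min(4^{-d},\delta/4)$.

*Property 1.* Write exponents $0\le i,j<q$ with $\log q$ binary digits, and split the top $2d$ positions into $d$ consecutive pairs. Retain the monomial $x_1^ix_2^j$ if, for some pair, both $i$ and $j$ have zeros in both positions. The retained monomials span a space $C_0$ of functions on $X$, of dimension at least $(1-\delta)q^2$.

Restrict a retained monomial to a line with parameter $z$. In characteristic two, only powers $z^{i'+j'}$ occur, where the binary digits of $i'$ and $j'$ are dominated by those of $i$ and $j$. Let $u,u+1$ be the pair of zero positions. No carry enters position $u+1$, so that digit of $i'+j'$ is zero. Hence $(i'+j')\bmod q\le q-1-2^{u+1}$. Reducing by $z^q=z$ leaves an exponent at most $q-2^{u+1}<q-q/4^d$. Every function in $C_0$ therefore has degree less than $q-q/4^d$ on every line.

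Among the $q+1$ lines through a point $x$, one contains fewer than $\gamma q\le q/4^d$ points of $E\setminus\{x\}$. This line has at least $q-q/4^d$ points outside $E\cup\{x\}$, and interpolation from them gives the value at $x$. Property 1 follows for $C_0$ and all its subcodes.

*Property 2 without interleaving.* Let $D=\lceil2(\ell+2)/\delta\rceil$, and assume $\ell\le q^{\delta/4}$. Intersect $C_0$ with the kernel of a uniform matrix with $\lceil\delta q^2\rceil$ rows. The resulting code $C$ has dimension at least $(1-3\delta)q^2$ for large $q$.

We may enlarge the lists to size $\ell$ outside $E$, and to $\mathbb F_q$ on $E$. The number of choices of $E$, the lists, and $D$ fitting vectors is at most
$$2^{q^2}q^{\ell q^2}\bigl(\ell^{q^2}q^{\gamma q^2}\bigr)^D\le q^{(\ell+1+\delta D/2)q^2}.$$
Any $D$ linearly independent vectors all lie in the kernel with probability at most $q^{-\delta Dq^2}$. The product of these two bounds is less than one. So for some matrix, the fitting codewords always span a space of dimension less than $D$. Exhaustive search finds such a matrix within the stated time.

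By property 1, restriction to $X\setminus E$ is injective on this span. Thus fewer than $D$ coordinates outside $E$ determine its members, and at most $r_0=\ell^D$ codewords fit.

*Interleavings.* Suppose that $r_0+1$ words over $\mathbb F_q^g$ fit. Apply one uniform linear functional $\mathbb F_q^g\to\mathbb F_q$ to every symbol. The images belong to $C$ and fit the image lists. A given pair of words becomes equal with probability at most $1/q$. If $q>(r_0+1)^2$, some functional keeps all the words distinct, contradicting the preceding paragraph. □

Now let $P=X\times X$, so that $B=q^4$. Let $T$ be an interleaving of $C\otimes C$. Its words are the arrays whose rows and columns all belong to the corresponding interleaving of $C$. Take the rows and columns as pieces. Then (S2) holds for every $w\ge2$.

**Lemma 6.3.** *Choose $j\ge1$ with $r_0^2(1-\gamma/2)^j\le\gamma/2$. Every family with at most $\gamma^2B/2$ lists of size greater than $\ell$ is $(r_0^{2j},(2j+2)q^3)$-decodable.*

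*Proof.* Call a row or column *light* if at most $\gamma q^2$ of its lists have size greater than $\ell$. At most $\gamma q^2/2$ rows are not light, and the same holds for columns.

A light row admits at most $r_0$ fitting codewords. Any two of them differ in more than $\gamma q^2/2$ light columns. Choose $j$ light columns independently and uniformly. For a given light row, the probability that they fail to distinguish some two fitting codewords is at most $r_0^2(1-\gamma/2)^j\le\gamma/2$.

We can therefore fix $j$ light columns so that all but at most $\gamma q^2$ rows are *good*. Here a row is good if it is light and its fitting codewords are distinguished by the chosen columns. Symmetrically, fix $j$ light rows so that all but at most $\gamma q^2$ columns are good. Let $A$ be the union of the chosen rows and columns. Then (D1) holds with $r=r_0^{2j}$.

Let $\lambda$ be a row. Apply property 1 of Lemma 6.2 in every column, with $E$ the set of rows that are not good. Throughout $T$, row $\lambda$ is then a fixed linear combination of at most $q$ good rows. Let $Q_\lambda$ be the union of these rows, $\lambda$ and $A$. It has at most $(q+1+2j)q^2\le(2j+2)q^3$ cells.

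Two words that fit on $Q_\lambda$ and agree on $A$ agree on each of these good rows, and hence on $\lambda$. The argument for columns is the same. □

**Lemma 6.4.** *For every $\xi\in(0,1/4]$ there is $q_0$ such that the following holds for all sufficiently large $s$. Let $\Psi$ be a set of constraints, given by truth tables, on $s$ Boolean variables split into blocks. Suppose that each constraint reads at most $h$ blocks. Let $q$ be a power of two with $q_0h\le q\le s^{1/5}$, and suppose that each block has at most $s/q^2$ variables.*

*Then in time $2^{\xi s}\,\mathrm{poly}(|\Psi|)$ one can construct a game with $M\le2^{\xi s}$ and an integer $k\in[s,(1+\xi)s]$ such that (1) holds. The first case of (1) occurs exactly when $\Psi$ is satisfiable.*

*Proof.* Choose the constants in the following order. Put $\delta=\xi/11$, take $\gamma$ from Lemma 6.2, and put $\theta=\gamma^2/2$. Take $\ell,H$ from Proposition 5.5, then $r_0$ from Lemma 6.2, and then $j$ from Lemma 6.3. Put $r=r_0^{2j}$. None of these constants depends on $q$, $h$ or $s$.

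Let $I\subseteq X$ be an information set of $C$, that is, a set of coordinates onto which $C$ projects bijectively. Restriction to $I\times I$ is then a bijection from $T$ to $\Sigma^{I\times I}$. Choose the least $g$ such that $t=g\log q$ satisfies $|I|^2t\ge s$.

Store the variables in $I\times I$, one block after another, filling the rows in order. A row holds $|I|t\ge s/q^2$ bits, so every block meets at most two rows. The constraints of $\Psi$ now define a coded system with $w=2h$. It has a solution exactly when $\Psi$ is satisfiable.

Since $|I|^2\ge(1-6\delta)B$ and $B\le s^{4/5}$, for large $s$ we have
$$s\le k=B\lceil(1+\delta)t\rceil\le\frac{1+\delta}{1-6\delta}\,s+O(B\log q)\le(1+\xi)s.$$
Lemma 6.3 supplies the hypothesis of Proposition 5.5 with $b=(2j+2)q^3$. Using $h\le q/q_0$ and $Bt\le2s$, we get
$$Htrwb\le\frac{8Hr(j+1)}{q_0}\,s.$$
Also $J\le2^B=2^{o(s)}$, and constructing $C$ takes time $2^{o(s)}$. A sufficiently large $q_0$ therefore gives the stated bounds. □

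**Proposition 6.5.** *Let $\alpha\in(0,1)$. Suppose that, for games $(N,W^m)$, either a Banzhaf index can be approximated within $\varepsilon$ in time $2^{(1-\alpha)/(2\varepsilon)}M^{O(1)}$, or* VALUE-TEST *can be solved in time $(1/\tau)^{1-\alpha}M^{O(1)}$. Then both conclusions in part 4 of Theorem 1.1 hold.*

*Proof.* Let $M^c$ be the polynomial factor. For large $k$, the cases of (1) are distinguished by error $\varepsilon=1/(2k+6)$, since
$$\frac1{k+2}-2^{-2k}>\frac1{k+3}.$$
They are also distinguished by VALUE-TEST with $\tau=2^{-k-2}$. Either algorithm therefore decides an instance from Lemma 6.4 in time $O(2^{(1-\alpha)(1+\xi)s+c\xi s})$. Fix $\xi$ small enough that the total time, including the reduction, is
$$O\bigl(2^{(1-2\alpha/3)s}\bigr)+2^{\xi s}\,\mathrm{poly}(|\Psi|).\tag{3}$$

*Satisfiability.* Let the formula have $m\le2^{s^{1/7}}$ clauses. We may assume that no clause mentions a variable twice. Put $h=\lceil s^{1/6}\rceil$ and apply Schuler's width reduction [24]. While some clause has more than $h$ literals, select $h$ of them and branch. In one branch, replace the clause by the disjunction of these literals. In the other, set them all to false and simplify.

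The original formula is satisfiable exactly when some leaf is. A path takes the first branch at most $m$ times and the second at most $s/h$ times. Hence there are at most $(m+s+1)^{s/h}=2^{o(s)}$ leaves.

Regard each leaf as a system on all $s$ variables, with singleton blocks. Its truth tables have total size $2^{o(s)}$. Let $q$ be the least power of two with $q\ge q_0h$. For large $s$, the hypotheses of Lemma 6.4 hold. Apply (3) to every leaf, repeating each test $O(s)$ times to reduce the error probability. The total time is $O(2^{(1-\alpha/2)s})$.

*Hypergraph cliques.* Fix $h$, choose $q$ in the same way, and take $\kappa\ge q^2$. Use $\kappa$ blocks of $\lceil\log m\rceil$ variables, so that $s=\kappa\lceil\log m\rceil$. For every $h$ blocks, require that they name $h$ distinct vertices forming an edge. The truth tables have total size $O(m^h)$, and Lemma 6.4 applies for large $m$. The bound (3) becomes
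$$O\bigl(m^{(1-2\alpha/3)\kappa}+m^{\xi\kappa+O(h)}\bigr).$$
For sufficiently large $\kappa$, this is $O(m^{(1-\alpha/2)\kappa})$. □

This completes the proof of Theorem 1.1.

## 7 Conclusion

Table 1 collects the results. Exact Banzhaf indices are hard for all three compact representations, but additive approximation separates WVGs from the other two unless $\mathrm P=\mathrm{NP}$. For $(N,W^m)$ and MWVGs, under the assumptions of Section 2.2, reading the description of the game cannot improve the exponent achieved by sampling it.

Table 1: Summary of results. Upper bounds omit polynomial factors.

| | $(N,W)$ | $(N,W^m)$ and MWVG | WVG |
|---|---|---|---|
| Exact Banzhaf indices | P [4] | #P-hard | NP-hard [19] |
| Additive error $\varepsilon$ | P | randomized time $2^{1/(2\varepsilon)}$ | time $\mathrm{poly}(1/\varepsilon)$ |
| Additive error $M^{-\alpha}$ | P | NP-hard | P |
| Additive error $1/(C\log M)$ | P | randomized polynomial time | P |
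| Additive error $o(1/\log M)$ | P | not polynomial, under randomized $\mathrm{FPT}\ne\mathrm W[1]$ | P for any inverse-polynomial error |

Two questions remain open. The games of Section 6 have MWCs of unbounded size, and we do not know the best dependence on $\varepsilon$ when that size is bounded. We also do not know whether a deterministic algorithm can match Algorithm 1 on games $(N,W^m)$.
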